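# Sparse in an Unknown Basis, Dense to Every Efficient Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ regression vectors in $\mathbb R^p$ are all $s$-sparse in one unknown orthonormal basis, and that each is seen through $m$ observations with a Gaussian design. With polynomially many groups one can attain the rate $\sigma^2s\log p/m$ of an oracle who knows the basis. We show that this cannot be done in polynomial time. If continuous learning with errors is exponentially hard, then every polynomial-time estimator misses the oracle rate by a power of $p$, already at a constant signal-to-noise ratio. When $s=p^{1-o(1)}$ the sparsity is of no use at all: ordinary least squares is asymptotically minimax among polynomial-time estimators, with the exact constant. These results follow from a construction of exactly sparse vectors that cannot be told from vectors with polynomially more independent continuous coordinates, even when they are given to $p^c$ binary digits. Subexponential hardness of noisy parity gives gaps larger than any power of $\log p$. For statistical query procedures the polynomial gap holds with no assumption.

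> "Where does a wise man hide a leaf? In the forest." G. K. Chesterton

## 1 Introduction

The data consist of $n$ independent groups,
$$Y_i=X_i\beta_i+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $\beta_i\in\mathbb R^p$, the entries of $X_i\in\mathbb R^{m\times p}$ and $\xi_i\in\mathbb R^m$ are independent standard normal, and $\sigma\le1$. The groups are related only by being sparse in the same basis. That is, $\mathcal B=(\beta_1,\dots,\beta_n)$ belongs to
$$\Theta_s=\bigl\{\mathcal B:\ \text{for some orthogonal }U,\ \ \|U^{\mathsf T}\beta_i\|_0\le s\ \text{ and }\ \|\beta_i\|\le1\ \text{ for all } i\bigr\}.$$
Here $\|\cdot\|_0$ counts nonzero entries and $\|\cdot\|$ is the Euclidean norm. As usual in compound decision theory, nothing is assumed about how the vectors were generated. The risk of an estimator is
$$\mathcal R=\sup_{\mathcal B\in\Theta_s}\ \frac1n\sum_{i=1}^n \mathrm E\|\hat\beta_i-\beta_i\|^2 .$$

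Bochkina and Ritov [7] asked whether the basis giving the sparsest representation can be recovered from the groups, and they proposed the trace norm penalty, or RING lasso, for this purpose. Their bounds are in terms of the rank of $\mathcal B$. They therefore cover the case in which the rotated vectors have a common support. If the supports differ, the rank may equal $p$ even for $s=1$. One would then like another penalty, or any tractable method, that does in an unknown basis what the lasso does in a known one. We show that, under cryptographic assumptions, there is no such method.

Earlier positive results are of three kinds. Maurer, Pontil and Romera-Paredes [18] bound the risk of an estimator defined by a nonconvex program, and uniqueness in the noiseless problem is studied as blind compressed sensing in [13, 1]. When the coefficients follow a suitable random model, the basis can be found in polynomial time [20, 4, 3], even if a constant fraction of them are nonzero [21]. Finally, Hazan and Ma [14] and Bhaskara and Tai [5] avoid any random model by not requiring a basis as output. The lengths of their representations grow polynomially in the inverse accuracy, so they do not give the oracle rate.

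On the negative side, Tillmann [23] showed that finding the sparsest exact factorization of a matrix is NP-hard, and that it is also hard to approximate. This does not restrict estimators, which need not output a factorization and may use any polynomial number of groups. Computational gaps for sparse regression in a known basis [24, 10] rely on badly conditioned designs. Our design is standard Gaussian, so the whole difficulty comes from the rotation.

In Section 2 we record the statistical rate and then state the main result, Theorem 2. It gives vectors that are exactly sparse in an exactly orthonormal basis, but look dense to every efficient test. In Section 3 we derive the consequences for the risk, and an unconditional version in an empirical Bayes formulation. The Appendix contains all the proofs.

The letter $A$ denotes an absolute constant whose value may change. Algorithms are randomized and may receive advice, such as $s$, $\sigma$ and tuning parameters. They read real numbers as binary expansions.

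## 2 Sparsity in an unknown basis

### 2.1 The oracle rate

Without a restriction on computation, ignorance of the basis costs only the estimation of about $p^2$ further parameters. The following result is routine, and serves as our benchmark.

**Theorem 1.** *If $p\ge2$ and $m\ge As\log p$, there is an estimator with*
$$\mathcal R\le A\Bigl(\frac{\sigma^2s\log p}{m}+\frac{p^2\log(3nm)}{nm}+e^{-m/A}\Bigr).$$

For example, let $\sigma=1$, and let $m$ and $n\ge p^2$ be polynomial in $p$. Then $\mathcal R=O(s\log p/m)$.

### 2.2 The hardness assumption

In each of the following two problems a key is drawn once, and an algorithm then receives independent pairs $(\omega,a)$. It has to tell them from *null* pairs, in which $a$ is uniform and independent of $\omega$. Its advantage is the absolute difference between its two acceptance probabilities.

* *Continuous learning with errors (CLWE).* The key $w$ is uniform on the sphere of radius $\sqrt{8\pi d}$ in $\mathbb R^d$. We have $\omega\sim N(0,I_d)$, and $a$ is $w^{\mathsf T}\omega$ plus $N(0,d^{-4})$ noise, reduced modulo $2\pi$.
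* *Learning parity with noise (LPN).* The key is the function $f(\omega)=\pm\prod_{l\in S}\omega_l$, with a uniform sign and a uniform $S\subset\{1,\dots,d\}$. The input $\omega$ is uniform on $\{\pm1\}^d$. The value $a$ equals $f(\omega)$ with probability $3/4$, and $-f(\omega)$ otherwise.

**Assumption H($\alpha$)**, $\ 1/2<\alpha\le1$. For at least one of the two problems there is $c_0>0$ such that, for all large $d$, no algorithm with running time $2^{c_0d^\alpha}$ has advantage larger than $2^{-c_0d^\alpha}$.

The first problem is that of Bruna, Regev, Song and Tang [9], with frequency $2\sqrt d$ and inverse polynomial noise in their normalization. They give a quantum reduction to it from worst-case approximation of lattice problems within polynomial factors. The known classical algorithms for those problems take exponential time, which is the reason to believe H(1). LPN can be solved in time $2^{O(d/\log d)}$ [6], so it is a candidate only for $\alpha<1$.

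### 2.3 Sparse vectors that look dense

From now on $\varepsilon\in(0,1/2)$ and $C\ge1$ are fixed, $p$ is sufficiently large, and $p^\varepsilon\le s\le p$. Put
$$\Gamma=\begin{cases}\lfloor p^{c}\rfloor,&\alpha=1,\\ \lfloor\exp\{(\log p)^{\alpha'}\}\rfloor,&\alpha<1,\end{cases}\qquad\quad L=\min\{\Gamma s,\ p-\lceil p^\varepsilon\rceil\},\qquad\quad \tau=2^{-\Gamma}. \tag{2}$$
Here $\alpha'$ is any fixed number in $(0,2-1/\alpha)$. In each statement $c>0$ is a sufficiently small constant. For fixed $c_0$ it may be taken of order $\varepsilon^2/(C\log^2(2C/\varepsilon))$.

**Theorem 2.** *Assume H($\alpha$). There are a random orthogonal matrix $U$, a random distribution $G$ on $\{\beta:\|U^{\mathsf T}\beta\|_0\le s,\ \|\beta\|\le1\}$, and a fixed distribution $G_0$ on the unit ball, with the following properties.*

*(a) Under $G_0$ we have $\beta=\beta'+\gamma W$, with $W$ independent of $\beta'$. The vector $W$ vanishes outside a fixed set $J$ of $L$ coordinates. On $J$ its coordinates are independent with a compactly supported $C^2$ density $g$ that does not depend on $p$. The Fisher information $\mathcal I$ of $g$ and the number $\gamma$ satisfy $\mathcal I/\gamma^2\le p^\varepsilon L$.*

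*(b) Suppose that an algorithm with running time $p^C$ receives the vectors $\beta_i+\tau\xi_i'$, $i=1,2,\dots$, where the $\xi_i'$ are independent $N(0,I_p)$. Its advantage in deciding whether the $\beta_i$ are a sample from $G$ or from $G_0$ is at most $p^{-C}$.*

Thus vectors with $s$ nonzero coefficients appear to have $L$ independent coordinates, whose total variance is at least $p^{-\varepsilon}$. The perturbation $\tau\xi_i'$ only fixes the precision of the data. No regression model is involved, so the theorem applies to any efficient way of observing the vectors.

The construction starts from a known idea. A pseudorandom function $f(\omega)$ can agree, for most inputs, with a linear form in a short vector $\varphi(\omega)$ of monomials. This is the mechanism behind hardness results for agnostic learning of halfspaces [11, 22], and behind the non-rigidity of the Hadamard matrix [2]. The connection between cosines and CLWE appears in [19]. It follows that the vector $(\varphi(\omega),f_1(\omega),\dots,f_L(\omega))$ is nearly sparse after a shear.

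Two obstacles remain. A shear is not a rotation, and making it orthogonal leaves a small dense error that depends on the keys and might be detected from many groups. Also, the assumption hides $f$ only under substantial noise, while our data have almost none.

We remove both obstacles by stacking independent pseudorandom functions on the scales $2^{-1},2^{-2},\dots$ The lower scales serve as the noise for the higher ones. On each scale, the dense error is cancelled exactly on most coordinates by a random variable whose first $2d$ moments do not depend on that error. Matching moments under smoothing is borrowed from minimax theory [16], and the use of rejection sampling from [17, 8].

The first consequence answers the question about the basis itself.

**Corollary 3.** *Assume H($\alpha$). Suppose that an algorithm with running time $p^C$ receives $\beta_i+\tau\xi_i'$, where $\beta_1,\dots,\beta_n$ is a sample from $G$ and $n\ge p^2$. The probability that it outputs an orthogonal matrix $\hat U$ with*
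$$\frac1n\sum_{i=1}^n\ \min_{\|\theta\|_0\le L/(10\log p)}\|\beta_i-\hat U\theta\|^2\le p^{-2\varepsilon} \tag{3}$$
*is at most $p^{-C}$.*

## 3 Efficient estimators

### 3.1 Lower bounds on the risk

Call an estimator *efficient* if $n,m\le p^C$ and its running time is at most $p^C$. Its output may be arbitrary, and need not be sparse in any basis.

**Theorem 4.** *Assume H($\alpha$), and let $2^{-\Gamma/2}\le\sigma\le1$. Every efficient estimator satisfies*
$$\mathcal R\ \ge\ \mathrm E\operatorname{tr}\bigl\{(\sigma^{-2}X^{\mathsf T}X+p^\varepsilon L\,I_L)^{-1}\bigr\}-p^{-4C}, \tag{4}$$
*where $X$ is an $m\times L$ standard normal matrix.*

The first term is the Bayes risk of ridge regression with $L$ unstructured parameters. We spell out three regimes.

**Corollary 5.** *Under the conditions of Theorem 4, the following hold.*

*(a) If $\sigma=1$, $s\le p^{1-\varepsilon}$ and $m\ge sp^{2\varepsilon}$, then*
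$$\mathcal R\ge\frac{\Gamma s}{3m}.$$

*(b) If $s\ge p/\Gamma$, $\sigma\ge p^{-C}$ and $m\ge\max(2p,\ \sigma^2p^{1+2\varepsilon})$, then*
$$\mathcal R\ge(1-o(1))\,\frac{\sigma^2p}{m-p}.$$

*(c) If $m\le L/2$, then $\mathcal R\ge p^{-\varepsilon}/3$.*

Under H(1), part (a) says that no polynomial-time estimator has even the correct exponent. Its risk exceeds the bound of Theorem 1 by a factor of order $p^c/\log p$. This applies to every penalty for which the penalized least squares problem can be solved in polynomial time.

Part (b) is sharp, because least squares applied separately to each group has risk $\sigma^2p/(m-p-1)$. So, under H(1) and in the range of part (b), *least squares is asymptotically minimax among all polynomial-time estimators whenever $s=p^{1-o(1)}$*. Neither the sparsity nor the other groups can improve even its constant. Yet, given polynomially many groups, an unrestricted estimator improves on it by a factor of order $p/(s\log p)$.

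In part (c) the error stays at $p^{-\varepsilon}$ although the noise may be as small as $2^{-\Gamma/2}$. For such noise and $m\ge As\log p$, Theorem 1 makes the risk smaller than any given power of $1/p$ with polynomially many groups.

### 3.2 A Bayesian perspective

Suppose now that the $\beta_i$ are drawn from an unknown prior $G$ on the unit ball, which is concentrated on vectors that are $s$-sparse in some orthonormal basis. An empirical Bayes procedure uses the groups to learn a rule, and applies the rule to the data $(X,Y)$ of a new group.

Many such procedures use the groups only through averages, as in the method of moments or gradient descent on a marginal likelihood. The statistical query model [15] is the usual abstraction of this. The procedure adaptively chooses at most $p^C$ functions $q(X,Y)$ with values in $[0,1]$. It receives their expectations up to an error $p^{-C}$, and then outputs a rule. Its computation is otherwise unrestricted.

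**Theorem 6.** *Let $\Gamma=\lfloor p^c\rfloor$, $m\le p^C$ and $2^{-\Gamma/2}\le\sigma\le1$. For every statistical query procedure there are a prior as above and admissible answers for which the Bayes risk of its rule is at least the right side of (4). No hardness assumption is needed.*

**Remark.** Theorems 2 and 4 and their corollaries are conditional. Also, the exponent $c$ decreases with $C$. We do not prove a gap $p^{c}$ with one $c$ for all polynomial running times, and we do not treat $s=p^{o(1)}$. In particular, it remains open whether the oracle rate can be reached within a factor $p^c$ in time $p^{O(1/c)}$.

## A Appendix

### A.1 General lemmas

Let $C_1$ be a large multiple of $C$, depending on $c_0$, and put
$$d=\lceil(C_1\log p)^{1/\alpha}\rceil,\qquad t=\lceil400\sqrt{d\log\Gamma}\,\rceil,\qquad M=\binom{26d+t}{t},$$
$$\delta=\Gamma^{-4},\qquad Q=2d^6,\qquad N=2\Gamma .$$
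We have $\log M\le t\log(e+26ed/t)$. For $\alpha<1$ this is $o(\log p)$, because $1/\alpha+\alpha'<2$. For $\alpha=1$ we have $t/\log p\to400\sqrt{C_1c}$, and we choose $c$ small. In both cases, for large $p$,
$$d^7\le\Gamma\le e^d,\qquad \max(M,\Gamma)\le p^{\varepsilon/12}. \tag{5}$$

We treat the two problems together. For CLWE let $f(\omega)=\cos(w^{\mathsf T}\omega)$, and let $Z$ be the cosine of a uniform angle. For LPN let $Z$ be a uniform sign. In that case put $w_l=\pm\pi/2$ for $l\in S$, with independent uniform signs, and $w_l=0$ otherwise. Then $\exp(\mathrm i w^{\mathsf T}\omega)$ is a constant multiple of $f(\omega)$. So in both cases there is a phase $b$, depending on the key, such that
$$f(\omega)=\cos(w^{\mathsf T}\omega+b),\qquad\|w\|^2\le26d,\qquad \mathrm E\exp(w^{\mathsf T}v)\le\exp(13\|v\|^2)\ \text{ for all }v .$$
Call $\omega$ *regular* if $\|\omega\|\le3\sqrt d$. This fails with probability at most $e^{-2d}$.

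**Lemma A.1.** *There are vectors $\varphi(\omega),\psi(f)\in\mathbb R^K$, where $K=\binom{d+t}t\le M$, with squared norms at most $M$, such that for each regular $\omega$*
$$\mathrm P_f\bigl(|f(\omega)-\psi(f)^{\mathsf T}\varphi(\omega)|>e^{-t}\bigr)\le\delta .$$

*Proof.* Index the coordinates by multi-indices $r$ with $|r|\le t$. Put $\psi_r=\cos^{(|r|)}(b)\,w^r/\sqrt{r!}$. Put $\varphi_r=\omega^r/\sqrt{r!}$ if $\omega$ is regular, and $\varphi=0$ otherwise. Both squared norms are at most $\sum_{k\le t}(26d)^k/k!\le M$.

For regular $\omega$, the product $\psi^{\mathsf T}\varphi$ is the Taylor polynomial of degree $t$ of $\cos(\cdot+b)$, evaluated at $w^{\mathsf T}\omega$. If $|w^{\mathsf T}\omega|\le t/8$, its error is at most $(t/8)^{t+1}/(t+1)!\le(e/8)^{t+1}\le e^{-t}$. The opposite event has probability at most $2\exp\{-(t/8)^2/(468d)\}\le2\Gamma^{-5}\le\delta$. ∎

Let $V=\sum_{k\ge1}2^{-k}Z_k$, where the $Z_k$ are independent copies of $Z$. Let $T$ be the sum of $Q$ independent copies of $V$. Then $|T|\le Q$ and, with independent terms on the right,
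$$2T\ \overset{\mathcal L}{=}\ Z_1+\dots+Z_Q+T. \tag{6}$$

**Lemma A.2.** *(i) The sum of four independent copies of $V$ has a $C^2$ density $g$, supported in $[-4,4]$, with finite Fisher information.*

*(ii) Let $\mu$ be a signed measure on $[-2,2]$ with $\|\mu\|_1\le d^3$, which annihilates all polynomials of degree at most $2d$. Then its convolution with the law of $T$ has $L_1$ norm at most $e^{-10d}$.*

*Proof.* The characteristic function of $V$ is $\sin y/y$ for LPN. For CLWE it is $\prod_kJ_0(2^{-k}y)$, where the Bessel function satisfies $|J_0(y)|\le\min(1,|y|^{-1/2})$. Both are $O(1/|y|)$, so $g$ is $C^2$. A nonnegative $C^2$ function on the line satisfies $g'^2\le2g\sup|g''|$. This gives (i).

Let $h$ be the density of $T$. Since $Q\ge4(2d+1)$, we can put one derivative on each of $2d+1$ convolution factors $g$. Hence $\|h^{(2d+1)}\|_1\le\|g'\|_1^{2d+1}$. Taylor's formula with integral remainder gives
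$$\|\mu*h\|_1\le d^3\,\frac{(2\|g'\|_1)^{2d+1}}{(2d+1)!}\le e^{-10d}$$
for large $d$. ∎

Write $[x]$ for the unit mass at $x$. Let $\nu$ put mass $1-\delta$ at $0$, and mass $\delta/(2d)$ at each of $\pm1/d,\pm2/d,\dots,\pm1$. The next lemma moves the main atom of $\nu$ without changing its moments.

**Lemma A.3.** *For $|x|\le\delta/(4d^2)$ there is an explicit distribution $\nu_x$ on $[-1,1]$ with the same first $2d$ moments as $\nu$, and with mass at least $1-\delta$ at $x$.*

*Proof.* Let $\lambda_i$, $|i|\le d$, be the Lagrange polynomials of the nodes $i/d$. Set
$$\nu_x=\nu+(1-\delta)\Bigl([x]-\sum_i\lambda_i(x)\,[i/d]\Bigr).$$
The moments agree because interpolation is exact up to degree $2d$. It remains to check positivity. With $y=dx$ we have $\lambda_0(x)=\prod_{l=1}^d(1-y^2/l^2)\le1$. For $i\ne0$,
$$|\lambda_i(x)|\le\frac{|y|}{|y-i|}\cdot\frac{(d!)^2}{(d+i)!\,(d-i)!}\le2|y|\le\frac\delta{2d}.$$
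So every node keeps a nonnegative mass. ∎

In both problems, $a$ is a noisy version of a phase whose cosine is $F=f(\omega)$. A null pair has the same description, except that the phase is independent of $\omega$ and $F$ is distributed as $Z$.

**Lemma A.4.** *There is a polynomial-time randomized map of $a$ whose output, given the phase, is within $e^{-9d}$ in total variation of $F+T$.*

*Proof.* Let $\pi_0=1,\pi_1,\dots,\pi_{2d}$ be the orthonormal polynomials of $Z$. For CLWE, $\pi_i(\cos\vartheta)=\sqrt2\cos i\vartheta$ when $i\ge1$. For LPN we use only $\pi_0$ and $\pi_1(z)=z$.

There are functions $h_{ij}$ with $h_{00}=1$, $|h_{ij}|\le4$ and, given the phase,
$$\mathrm E\,h_{ij}(a)=\pi_i(F)\pi_j(F).$$
For LPN take $h_{01}=h_{10}=2a$ and $h_{11}=1$. For CLWE with phase $\vartheta$, the right side is a combination of the $\cos l\vartheta$, $l\le4d$, whose coefficients have total absolute value at most $2$. Each $\cos l\vartheta$ has the unbiased estimate $e^{l^2/(2d^4)}\cos la$, which is bounded by $2$.

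Put $k_a(z,z')=\sum_{i,j}h_{ij}(a)\pi_i(z)\pi_j(z')$. Then $|k_a|\le40d^2$, and $\mathrm E\,k_a(Z_1,Z_2)=1$ for each $a$. Arrange $Q+2$ independent copies of $Z$ in disjoint pairs, and let $\Lambda_a$ be the average of $k_a$ over the pairs. By Hoeffding's inequality,
$$\mathrm P(\Lambda_a\notin[0,2])\le2e^{-d^2/3200}.$$
Accept the draw with probability $\frac12\Lambda_a\mathbf 1\{0\le\Lambda_a\le2\}$, making at most $d^2$ attempts. The law of the result is within $e^{-10d}$, in $L_1$, of the signed measure with density $\Lambda_a$.

Now average this signed measure over $a$. We obtain a mixture, over the choice of one pair, in which the other $Q$ variables are independent copies of $Z$ and the chosen pair has the signed density
$$\sum_i\pi_i(z)\pi_i(F)\ \sum_j\pi_j(z')\pi_j(F).$$
This kernel reproduces the value at $(F,F)$ of any polynomial of degree at most $2d$ in each variable. So the signed law of the sum of the pair has the same moments as $[2F]$, up to order $2d$. Its norm is at most $40d^2$.

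Add all $Q+2$ variables and an independent copy of $T$. By Lemma A.2(ii), the sum is within $e^{-9d}$ of $2F+Z_1+\dots+Z_Q+T$. By (6) the latter is distributed as $2(F+T)$. We output half of the sum. ∎

### A.2 Proofs of Section 2

**Proof of Theorem 1.** Split each group into two halves. Let $\mathcal U$ be a net of the orthogonal group at distance $1/(nm)$ in operator norm, with $|\mathcal U|\le(3nm)^{p^2}$. For $U'\in\mathcal U$, let $\hat\beta_i(U')$ be the least squares estimator, based on the first half, over the vectors in the unit ball that are $s$-sparse in $U'$.

Take the $U'$ closest to the true $U$, and put $\beta_i'=U'U^{\mathsf T}\beta_i$. Comparing sums of squares on the first half gives
$$\|X_i(\hat\beta_i(U')-\beta_i')\|\le2\|X_i(\beta_i-\beta'_i)\|+2\sigma\max_{|S|\le2s}\|P_S\xi_i\|,$$
where $P_S$ projects on the span of the columns of $X_iU'$ in $S$. The expected square of the maximum is at most $As\log p$. With probability at least $1-e^{-m/A}$ we have $\|X_iv\|^2\ge m\|v\|^2/16$ for every $v$ that is $2s$-sparse in $U'$. Both facts follow from Gaussian concentration and a union bound over $S$. Hence
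$$\mathrm E\|\hat\beta_i(U')-\beta_i\|^2\le A\bigl(\sigma^2s\log p/m+(nm)^{-2}+e^{-m/A}\bigr).$$

Select the element of $\mathcal U$ with the smallest total sum of squares on the second halves. Condition on the first halves, and consider a candidate with errors $\Delta_i$, $\|\Delta_i\|\le2$. Its sum of squares, minus that of $\mathcal B$, is a sum of independent terms with means $\|\Delta_i\|^2$ and subexponential norms at most $A\|\Delta_i\|$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ it differs from its mean $\mu$ by at most $\mu/2+Ax$. By a union bound, the expected loss of the selected candidate is at most three times that of the best one, plus $A\log(2|\mathcal U|)/(nm)$. ∎

**Proof of Theorem 2.**

*Step 1: the basis.* Draw independent keys $f_{kjl}$, for $k\le N$, $j\le L$ and $l\le Q$. We call $k$ the level. Let $F_k(\omega)\in\mathbb R^L$ have the coordinates $\sum_lf_{kjl}(\omega)$. Let $\Psi_k$ be the $L\times K$ matrix with rows $\sum_l\psi(f_{kjl})^{\mathsf T}$. Put
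$$\rho=\sqrt L\,M\Gamma^4,\qquad D_k=\rho^{-1}\sum_{h\le k}2^{-h}\Psi_h,\qquad S_k=(I+D_kD_k^{\mathsf T})^{-1/2}.$$
The matrix
$$B=\begin{pmatrix}-D_N^{\mathsf T}\\ I\end{pmatrix}S_N$$
has $L$ orthonormal columns. They span the orthogonal complement, in $\mathbb R^{K+L}$, of the graph $\{(y,D_Ny):y\in\mathbb R^K\}$. Note that $K+L\le p$; we pad vectors with zeros when needed. The columns of $U$ are an orthonormal basis of the graph, the columns of $B$, and the last $p-K-L$ standard vectors.

Let $\|\cdot\|_\infty$ denote the maximum norm of a vector and the corresponding operator norm, the largest absolute row sum. Put $\eta=LQ^2M/\rho^2=Q^2/(M\Gamma^8)\le1/4$. The rows of $D_k$ have length at most $Q\sqrt M/\rho$, and those of $D_k-D_{k-1}$ have length at most $2^{-k}Q\sqrt M/\rho$. Therefore
$$\|D_kD_k^{\mathsf T}\|_\infty\le\eta,\qquad\|D_kD_k^{\mathsf T}-D_{k-1}D_{k-1}^{\mathsf T}\|_\infty\le2^{1-k}\eta .$$
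The nonconstant coefficients of the series of $(1+x)^{-1/2}$ are at most $1/2$ in absolute value. It follows that
$$\|S_k-I\|_\infty\le\eta,\qquad\|S_k-S_{k-1}\|_\infty\le2^{1-k}\eta. \tag{7}$$

*Step 2: one sparse vector.* Draw $\omega$, and write $\varphi=\varphi(\omega)$ and $F_k=F_k(\omega)$. Call a key *exceptional* if its error in Lemma A.1 exceeds $e^{-t}$. Split
$$2^{-k}(F_k-\Psi_k\varphi)=o_k+u_k,$$
where $o_k$ collects the terms of the exceptional keys. Then
$$\|u_k\|_\infty\le2^{-k}Qe^{-t},\qquad\|o_k+u_k\|_\infty\le2^{1-k}QM .$$
Starting from $v_0=\theta_0=\zeta_0=0$, define for $k=1,\dots,N$
$$x_k=S_k(v_{k-1}+o_k+u_k)-\theta_{k-1}-o_k .$$
Draw $\zeta_k$ with conditionally independent coordinates, where $2^k\zeta_{kj}$ has the law $\nu_x$ with $x=-2^kx_{kj}$. Then set
$$v_k=v_{k-1}+o_k+u_k+\zeta_k,\qquad\theta_k=\theta_{k-1}+o_k+(x_k+\zeta_k).$$
Level $k$ of this recursion uses only keys of levels at most $k$. The definitions give
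$$S_kv_k=\theta_k+(S_k-I)\zeta_k. \tag{8}$$

We must check that Lemma A.3 applies. By (8) at level $k-1$,
$$x_k=(S_{k-1}-I)\zeta_{k-1}+(S_k-S_{k-1})v_{k-1}+(S_k-I)(o_k+u_k)+u_k .$$
By induction $\|\zeta_h\|_\infty\le2^{-h}$ for $h<k$, and so $\|v_{k-1}\|_\infty\le3QM$. Using (7) and then (5),
$$2^k\|x_k\|_\infty\le10\eta QM+Qe^{-t}=10Q^3\Gamma^{-8}+Qe^{-t}\le\frac{\delta}{4d^2},$$
as required.

Now let $\gamma=1/(2\rho\sqrt M)$, and put
$$z=\sum_{k\le N}(2^{-k}F_k+\zeta_k)=\rho D_N\varphi+v_N,\qquad\beta=\gamma\begin{pmatrix}\rho\varphi\\ z\end{pmatrix}-\gamma B(S_N-I)\zeta_N. \tag{9}$$
Since $\gamma\sqrt L=1/(2M^{3/2}\Gamma^4)$, we have $\|\beta\|\le\frac12+\gamma\sqrt L(Q+2)\le1$. The last term of (9) has length at most $2^{-N}$. By (8),
$$B^{\mathsf T}\beta=\gamma S_Nv_N-\gamma(S_N-I)\zeta_N=\gamma\theta_N .$$
Hence $\|U^{\mathsf T}\beta\|_0\le K+\|\theta_N\|_0$.

The number $\|\theta_N\|_0$ is at most the number of exceptional keys, plus the number of pairs $(k,j)$ with $\zeta_{kj}\neq-x_{kj}$. Fix a regular $\omega$. Each of these $NL(Q+1)$ events has probability at most $\delta$ given the preceding ones, and $NL(Q+1)\delta\le s/8$. So $\mathrm E\exp\|\theta_N\|_0\le e^{s/4}$, and $\mathrm P(\|\theta_N\|_0>s/2)\le e^{-s/4}$.

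As $K\le s/2$, the vector $\beta$ is $s$-sparse in $U$ except with probability $2e^{-2d}$, averaged over the keys. When it is not, replace it by $0$. Let $G$ be the law of the result given the keys.

*Step 3: the dense vector.* Let $\mathbf T\in\mathbb R^L$ consist of independent copies of $T$. Let the vectors $\zeta_h^0$ have independent coordinates with $2^h\zeta^0_{hj}\sim\nu$. All of these are independent of everything above. For $0\le k\le N$ put
$$z^{(k)}=\sum_{h\le k}(2^{-h}F_h+\zeta_h)+\sum_{k<h\le N}\zeta_h^0+2^{-k}\mathbf T,\qquad\beta^{(k)}=\gamma\begin{pmatrix}\rho\varphi\\ z^{(k)}\end{pmatrix}.$$
Let $G_0$ be the law of $\beta^{(0)}$. It involves no key and is supported in the unit ball. Take $J=\{K+1,\dots,K+L\}$, and let each coordinate of $W$ on $J$ be the sum of four of the copies of $V$ in the corresponding coordinate of $\mathbf T$. By (5), $\mathcal I/\gamma^2=4\mathcal ILM^3\Gamma^8\le p^\varepsilon L$. This proves (a).

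*Step 4: indistinguishability.* Let $H_k$ be the experiment in which the keys are drawn once, and the algorithm receives $n\le p^C$ conditionally independent copies of $\beta^{(k)}+\tau\xi'$. Thus $H_0$ is sampling from $G_0$. The vector (9) is within $2^{1-N}=2\tau^2$ of $\beta^{(N)}$. So $H_N$ is within $n(2\tau+2e^{-2d})$, in total variation, of sampling from $G$. We pass from $H_k$ to $H_{k-1}$ in two moves.

First, replace $\zeta_k$ by $\zeta_k^0$. Condition on the keys, $\omega$ and $\zeta_1,\dots,\zeta_{k-1}$. In $z^{(k)}$, the vectors $\zeta_k$ and $\mathbf T$ appear only through $2^k\zeta_k+\mathbf T$, whose coordinates are independent. By Lemmas A.3 and A.2(ii), the replacement changes the law of each vector by at most $Le^{-10d}$. After it, the keys of level $k$ appear only in $F_k$.

Second, take the $LQ$ keys of level $k$ one at a time, and replace the values $f_{kjl}(\omega_i)$, $i\le n$, by independent copies of $Z$. By (6), when all have been replaced we are in $H_{k-1}$.

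To bound the effect of one replacement, suppose we are given pairs $(\omega_i,a_i)$, $i\le n$, that are either generated by an unknown key or null. Let that key play the role of $f_{kjl}$. We draw the other keys ourselves, and run the recursion up to level $k-1$ on each $\omega_i$. The only term we cannot compute is $f_{kjl}(\omega_i)+\mathbf T_j$, and we generate it from $a_i$ by Lemma A.4. Up to $ne^{-9d}$ in total variation, keyed pairs produce the experiment before the replacement, and null pairs produce the one after it.

It suffices to compute the vectors to accuracy $\tau^2$, since $\tau\xi'$ is added at the end. So the simulation and the algorithm together run in time $p^{O(C)}$. For large $C_1$ this is less than $2^{c_0d^\alpha}$. By H($\alpha$), one replacement changes the acceptance probability by at most $2^{-c_0d^\alpha}+2ne^{-9d}$.

The total advantage is therefore at most
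$$n(2\tau+2e^{-2d})+nNLe^{-10d}+NLQ\bigl(2^{-c_0d^\alpha}+2ne^{-9d}\bigr).$$
Since $NLQ\le p^2$, this is less than $p^{-C}$ when $C_1$ is large. ∎

**Proof of Corollary 3.** Consider the test that runs the algorithm and checks (3) on the observed vectors, with the bound $2p^{-2\varepsilon}$. The inner minimum is found by keeping the largest coefficients. If the algorithm succeeds, the test accepts, apart from an event of probability $p^{-\omega(1)}$. By Theorem 2 with a larger $C$, it suffices to show that under $G_0$ the probability that *any* orthogonal matrix satisfies (3) with the bound $3p^{-2\varepsilon}$ is $p^{-\omega(1)}$.

Put $s'=\lfloor L/(10\log p)\rfloor$. The minimizers $\theta$ lie in the unit ball. Round them and the matrix to nets at distance $1/p$. This leaves at most $(3p)^{p^2}(3p^2)^{ns'}\le e^{nL}$ possible arrays $(b_1,\dots,b_n)$, one of which must satisfy $\sum_i\|\beta_i-b_i\|^2\le4np^{-2\varepsilon}$.

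By Theorem 2(a), the $nL$ coordinates in $J$ have a joint density bounded by $(\sup g/\gamma)^{nL}$. A ball of radius $r$ in $\mathbb R^{nL}$ has volume at most $(2\pi er^2/nL)^{nL/2}$. So each array qualifies with probability at most
$$\Bigl(\frac{Ap^{-\varepsilon}}{\gamma\sqrt L}\Bigr)^{nL}\le(Ap^{-\varepsilon/2})^{nL}.$$
A union bound completes the proof. ∎

### A.3 Proofs of Section 3

**Proof of Theorem 4.** Let $b_i$ be the projection on the unit ball of $\hat\beta_{iJ}$, the restriction of $\hat\beta_i$ to $J$. For a prior $P$, let
$$\varrho(P)=\frac1n\sum_i\mathrm E\|b_i-\beta_{iJ}\|^2$$
in model (1), when the $\beta_i$ are a sample from $P$. A sample from $G$ lies in $\Theta_s$, so $\mathcal R\ge\mathrm E\varrho(G)$.

Consider the following test. Given $z_1,\dots,z_n\in\mathbb R^p$, it generates data from (1) with the $z_i$ as coefficients, runs the estimator, and accepts with probability
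$$\frac1{4n}\sum_i\min\bigl(\|b_i-z_{iJ}\|^2,\,4\bigr).$$
Let $z_i=\beta_i+\tau\xi_i'$. Replacing $z_{iJ}$ by $\beta_{iJ}$ in this expression changes its mean by at most $\tau\sqrt p$. By Pinsker's inequality, replacing $z_i$ by $\beta_i$ in the data changes their law by at most $\tau\sqrt{nmp}/\sigma$. So under either prior the acceptance probability is within $2^{-\Gamma/3}$ of $\varrho/4$. Theorem 2, with a larger $C$, gives
$$\mathcal R\ge\varrho(G_0)-p^{-4C}.$$

We now use the van Trees inequality [12]. If a parameter has a smooth compactly supported prior with information matrix $\mathbf I_0$, and the data have the constant information matrix $\mathbf I_1$, then every estimator has mean squared error at least $\operatorname{tr}\{(\mathbf I_0+\mathbf I_1)^{-1}\}$.

Under $G_0$ the groups are independent. Condition on the other groups, on $X_i$ and on $\beta_i'$. The remaining parameter is $\gamma W_{iJ}$, with $\mathbf I_0=\gamma^{-2}\mathcal I\,I_L$ and $\mathbf I_1=\sigma^{-2}X_{iJ}^{\mathsf T}X_{iJ}$. By Theorem 2(a),
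$$\varrho(G_0)\ge\mathrm E\operatorname{tr}\bigl\{(\sigma^{-2}X^{\mathsf T}X+p^\varepsilon L\,I_L)^{-1}\bigr\}, \tag{10}$$
and (4) follows. ∎

**Proof of Corollary 5.** (a) By Jensen's inequality, the first term of (4) is at least $L/(m+p^\varepsilon L)$. By (5), $L=\Gamma s$ and $p^\varepsilon L\le m$. So this term is at least $\Gamma s/(2m)$, and $p^{-4C}$ is of smaller order.

(b) Here $L=(1-o(1))p$ and $\lambda=\sigma^2p^\varepsilon L=o(m)$. With $\Sigma=X^{\mathsf T}X$, the first term of (4) is
$$\sigma^2\,\mathrm E\operatorname{tr}(\Sigma+\lambda I)^{-1}\ge\sigma^2\bigl(\mathrm E\operatorname{tr}\Sigma^{-1}-\lambda\,\mathrm E\operatorname{tr}\Sigma^{-2}\bigr).$$
The moments of the inverse Wishart distribution are
$$\mathrm E\operatorname{tr}\Sigma^{-1}=\frac{L}{m-L-1},\qquad \mathrm E\operatorname{tr}\Sigma^{-2}=\frac{L(m-1)}{(m-L)(m-L-1)(m-L-3)}=O(L/m^2).$$
Finally, $p^{-4C}=o(\sigma^2p/m)$.

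(c) The matrix $X^{\mathsf T}X$ has at least $L/2$ zero eigenvalues. Each contributes $1/(p^\varepsilon L)$ to the trace. ∎

**Proof of Theorem 6.** Use the construction of Theorem 2 with parity keys and $d=\lceil C_1\log p\rceil$. Steps 1–3 need no assumption. We claim that for every $h:\mathbb R^p\to[0,1]$,
$$\mathrm E_{\rm keys}\bigl|\mathrm E_Gh(\beta+\tau\xi')-\mathrm E_{G_0}h(\beta+\tau\xi')\bigr|\le p\,2^{-d/2}. \tag{11}$$

Follow Step 4 with $n=1$. Only the second move used the assumption. Condition on the keys of levels below $k$. After the first move, the expectation of $h$ given the keys of level $k$ has the form
$$2^{-d}\sum_{\omega\in\{\pm1\}^d}\bar h\bigl(\omega,(f_{kjl}(\omega))_{j,l}\bigr),\qquad0\le\bar h\le1 .$$
The arrays $(f_{kjl}(\omega))_{j,l}$ at two distinct inputs are independent and uniform. So this average has variance at most $2^{-d}$, and its mean is the conditional expectation of $h$ in $H_{k-1}$. Summing over the levels bounds the left side of (11) by $N(2^{-d/2}+Le^{-10d})+2\tau+2e^{-2d}$. This proves the claim.

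Now answer every query with its expectation under $G_0$. Then the queries and the final rule do not depend on the keys. Apply (11) to $h(z)=\mathrm E\,q(X,Xz+\sigma\xi)$ for each query $q$. Apply it also to the acceptance probability of the test in the proof of Theorem 4, built from the final rule. As in that proof, removing $\tau\xi'$ changes each of these expectations by at most $2^{-\Gamma/3}$.

For large $C_1$, Markov's inequality and a union bound give keys for which all these expectations differ between $G$ and $G_0$ by at most $p^{-4C}/4$. For such keys the answers are admissible under $G$, and the Bayes risk is at least $\varrho(G_0)-p^{-4C}$. The theorem follows from (10). For a randomized procedure, the same argument is averaged over its randomness. ∎
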